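# On Statistical and Computational Privacy Thresholds for Over-the-Air Majority Vote

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the privacy of frequency-shift-keying-based majority vote against a server that knows every channel coefficient. Such a server observes a noisy subset sum of the votes, so the leakage can depend on its computing power. For $K$ users and $M=o(K)$ receive antennas, the governing quantity is $B=2M\log_2(K\cdot\mathrm{SNR})$. Against an unbounded server, we prove an all-or-nothing transition at $B=hK$, where $h$ is the smallest entropy of a vote. Below it, the leakage follows the $\sqrt{M/K}$ law predicted by Bussgang linearization. Above it, there is no amplification. We then show, under the learning with errors assumption, that the same law with the same constant holds against every polynomial-time server up to $B=K^{2-\eta}$, for any $\eta>0$. This covers every antenna count that is below the threshold at 0 dB, and it needs neither keys nor a change to the scheme. The exponent 2 is optimal.**

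***Index Terms*—Wireless federated learning, majority vote, computational differential privacy, subset sum, learning with errors.**

## I. Introduction

Frequency-shift-keying-based majority vote (FSK-MV) [2] lets a parameter server (PS) aggregate gradient signs over the air without channel state information (CSI). Seif, Şahin, Poor and Goldsmith [1] make it private by adding Gaussian noise before the sign is taken. They consider a curious PS with perfect CSI and report a per-user leakage of $\mathcal O(1/\sqrt K)$. Their argument linearizes the sign by Bussgang's decomposition and treats the result as a Gaussian mechanism.

For analog transmission, the users' Gaussian noise reaches the receiver, and this type of analysis is exact [3]–[5]. In FSK-MV, each user's noise is reduced to one bit before transmission. A PS with CSI therefore faces a *subset sum problem* whose weights are the channel gains. Related problems exhibit all-or-nothing transitions [6], and lattice reduction solves them at very high precision [7], [8]. This suggests an intermediate range in which the received signal determines the votes but no efficient server can read them.

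Dean and Goldsmith [9] proposed basing physical-layer security on lattice problems, although Li [10] identifies gaps in that reduction. Lattice-based hardness is known for Gaussian problems that have many solutions [11], [12] and for modular knapsacks [13]. Lattices also give computational differential privacy when users hold keys [15]. None of these results bounds what an efficient receiver learns about one user from an unencrypted real sum. Hardness of decoding would not suffice, because a matched filter does learn something about every vote. We therefore ask: (1) *For which signal-to-noise ratios (SNRs) and antenna counts is the Bussgang prediction true?* (2) *Where it is false, can an efficient server exploit the failure?*

**Main contributions:** We answer the first question with a sharp threshold (Theorem 1). Our main result, Theorem 2, shows that under the learning with errors (LWE) assumption the prediction survives against efficient servers almost up to the point where lattice reduction succeeds. To our knowledge, this is the first computational privacy amplification theorem for unencrypted over-the-air aggregation.

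The proofs build on several known ideas. These are conditional second moments and area arguments [6], lossy LWE matrices [13], [16], the digit-and-carry view of subset sums [17], the rank-one perturbation of Impagliazzo and Naor [14], and discrete Gaussian lifting as in [11].

## II. Problem Statement & System Model

### A. Wireless channel model

There are $K$ single-antenna users and a PS with $M$ antennas; [1] has $M=1$. Each of the $d$ model coordinates uses two subcarriers. The $2MK$ channel coefficients of such a pair are i.i.d. $\mathcal{CN}(0,1)$. Within a round, the coordinates are partitioned arbitrarily into blocks that share their channels. Different blocks and rounds fade independently. The receiver noise is i.i.d. $\mathcal{CN}(0,N_0)$, and $\mathrm{SNR}=E_s/N_0\ge1$.

### B. Federated learning model

In each of $T$ rounds, user $k$ computes a stochastic gradient $\mathbf g_k$, clipped so that $\|\mathbf g_k\|_2\le C$. Its votes are
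$$x_{k,i}=\mathbb 1\{g_{k,i}+\mathcal N(0,\sigma^2)>0\}.$$
As in [1], it sends $\sqrt{E_s}$ on the first subcarrier of pair $i$ if $x_{k,i}=1$, and on the second otherwise. The PS updates the model by comparing energies.

The *view* of the PS consists of all channel coefficients and received symbols. After subtracting known terms, rescaling, and stacking real and imaginary parts, the view of one coordinate is
$$(\mathbf A,\mathbf y),\qquad \mathbf y=\mathbf A\mathbf x+\nu\mathbf z. \tag{1}$$
Here $\mathbf x\in\{0,1\}^K$, $\nu^2=1/\mathrm{SNR}$ and $m=4M$. The entries of $\mathbf A\in\mathbb R^{m\times K}$ and $\mathbf z$ are i.i.d. standard normal. The proofs use only (1). They therefore also cover two subcarriers with identical fading, for which $m=2M$ and $\nu^2=1/(2\,\mathrm{SNR})$.

We write $\log$ for $\log_2$, $h_2$ for binary entropy, and $\varphi_s$ for the $\mathcal N(0,s)$ density. Every vote equals 1 with probability in $[p,1-p]$, where $p=\Phi(-C/\sigma)$. Set
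$$h=h_2(p),\qquad \mu=1-2p,\qquad v=1-\mu^2,\qquad \gamma=\sqrt{2/(\pi\sigma^2)},$$
$$B=\frac m2\log\frac K{\nu^2},\qquad \rho=\frac{2\gamma^2C^2m}{vK}. \tag{2}$$
Thus $\gamma$ is the Bussgang coefficient. If each $\pm1$ vote were $\gamma g_{k,i}$ plus Gaussian distortion of variance $v$, the Rényi leakage of order $\alpha$ would be $\alpha\rho$ to first order.

We let $K\to\infty$ with $C,\sigma$ fixed and $m=o(K)$. The quantities $d$, $T$, $\log\mathrm{SNR}$ and the cost of computing a gradient are polynomial in $K$. *Negligible* means smaller than every inverse polynomial. Two distributions are *indistinguishable* if every polynomial-size circuit has negligible advantage in telling them apart. Circuits may read real numbers to any polynomial number of bits, and we ignore exponentially small sampling errors.

**Definition 1.** *(Rényi privacy [18], [19]) A mechanism is $(\alpha,\epsilon)$-RDP if replacing one user's dataset changes its output law by at most $\epsilon$ in the Rényi divergence $D_\alpha$. It is computationally $(\alpha,\epsilon)$-RDP if there is an $(\alpha,\epsilon)$-RDP mechanism from which it is indistinguishable on all datasets.*

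Let $\epsilon_\alpha$ be the largest $D_\alpha$ between one-round views whose gradients differ at one user. By adaptive composition [18], training is $(\alpha,T\epsilon_\alpha)$-RDP.

## III. Main Results & Discussions

We first treat unbounded servers, then efficient servers, and finally give a matching attack. Throughout, $\alpha>1$ and $\eta\in(0,1)$ are fixed.

### A. Statistical privacy analysis

**Theorem 1.** *(All-or-nothing amplification)*

*(a) If $B\le(1-\eta)hK$, then*
$$(1-o(1))\Big(\frac{\mu}{\gamma C}\Big)^2\alpha\rho\le\epsilon_\alpha\le(1+o(1))\,\alpha\rho .$$

*(b) If $B\ge(1+\eta)hK$, then $\liminf\epsilon_\alpha\ge D_\alpha(\mathrm{Ber}(1-p)\,\|\,\mathrm{Ber}(p))>0$. If $B\ge(1+\eta)K$, then for any data the PS can recover every vote in every round with probability $1-o(1)$.*

**Remark 1.** The factor $\mu/(\gamma C)$ tends to 1 as $C/\sigma\to0$, and the lower bound in (a) is asymptotically exact for $d=1$. Part (a) justifies the scaling in [1] in Rényi form. However, for $M=d=1$, the bound in [1, Corollary 1] tends to zero regardless of the SNR. The decoder in (b) contradicts this when $\delta<\mu$, so that bound needs an SNR restriction.

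We prove the upper bound for two channel ensembles at once, since Theorem 2 needs the second.

- **Ensemble G** is (1).
- **Ensemble L** has mesh $\omega=1/\log K$, a modulus $q$, a dimension $n$ with $n\log K=o(m)$, and a symmetric law $\chi$ on the integers in $[-n,n]$. Draw $\mathbf P\in\mathbb Z_q^{m\times n}$ uniformly and $\mathbf S\sim\chi^{n\times K}$. Then draw each $A_{lj}$ independently from the *discrete Gaussian* on $\omega(\mathbb Z+(\mathbf{PS})_{lj}/q)$, whose mass is proportional to $\varphi_1$. The observation is $\mathbf{Ax}$, without noise.

In ensemble L, conditioning on $\mathbf A$ includes $\mathbf P$ and $\mathbf S$. In its analysis we omit the term $\nu\mathbf z$ and otherwise read $\nu$ as $\omega$, including in $B$.

Poisson summation gives, uniformly in $u$ and $s\ge1/2$,
$$\sum_{t\in u+\omega\mathbb Z}\omega\varphi_s(t)=1+\mathcal O(e^{-\pi^2/\omega^2}). \tag{3}$$
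It also shows that the first four moments of a discrete Gaussian differ negligibly from those of $\mathcal N(0,1)$. Combining (3) with the identity $\varphi_{j-1}(z-t)\varphi_1(t)=\varphi_j(z)\varphi_{1-1/j}(t-z/j)$ gives the following fact by induction.

(F) A signed sum of $1\le j\le K$ independent discrete Gaussians has mass $(1+o(1))\omega\varphi_j$ on its coset, uniformly.

**Lemma 1.** *(Total information) In either ensemble, suppose $B\le(1-\eta)hK$. Let $I_N$ be the mutual information in nats, given $\mathbf A$, between $N$ i.i.d. $\mathrm{Ber}(p)$ votes and the observation formed from the first $N$ columns. For $(1-\eta/2)K\le N\le K$,*
$$I_N=\tfrac m2\ln N+c+o(m),$$
*where $c$ does not depend on $N$.*

*Proof:* Put $\mathbf u=\mathbf x-p\mathbf 1$, $\mathbf y=\mathbf{Au}+\nu\mathbf z$ and $V=Np(1-p)$. Then $\mathbb E\|\mathbf y\|^2=(1+o(1))mV$ and $\mathbb E\|\mathbf y\|^4=\mathcal O(m^2V^2)$.

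Let $Q$ be the $\mathcal N(0,\nu^2\mathbf I)$ density in G, and $\nu^{-m}\mathbb 1_{\{\mathbf 0\}}$ in L. With $\mathbf x'$ an independent copy of $\mathbf x$, define $f(\mathbf y)=\mathbb E_{\mathbf x'}Q(\mathbf y-\mathbf{Au}')$. Up to a term independent of $N$, $I_N$ equals $-\mathbb E\ln f(\mathbf y)$. It suffices to show
$$-\mathbb E\ln f(\mathbf y)=\tfrac m2\ln(2\pi eV)+o(m). \tag{4}$$

*Upper bound.* In G, this is the Gaussian maximum-entropy bound. In L, revealing $\mathbf{Sx}$ costs $\mathcal O(n\log K)=o(m)$ nats and confines $\mathbf y$ to a known coset of $\nu\mathbb Z^m$. Add independent uniform noise on $[-\nu/2,\nu/2]^m$ and apply the same bound.

*Lower bound.* Fix a large $\Lambda$ and a small $\zeta$, and let
$$\psi(\mathbf y)=(2\pi V)^{-m/2}\exp\big(-\min\{\|\mathbf y\|^2/2V,\ \Lambda m\}\big).$$
The moment bounds give
$$-\mathbb E\ln\psi(\mathbf y)\ge\tfrac m2\ln(2\pi eV)-\mathcal O(m/\Lambda)-o(m). \tag{5}$$
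It remains to bound $\mathbb E\ln(f/\psi)$. We always have $f/\psi\le2^{B+\mathcal O(m)}$. Vectors $\mathbf x$ whose weight is not within $\zeta N$ of $pN$ have total probability $e^{-\Omega(K)}$, so they contribute at most $o(1)$.

Fix any other $\mathbf x$, and set
$$J(\mathbf x')=\mathbb E\big[Q(\mathbf y-\mathbf{Au}')/\psi(\mathbf y)\mid\mathbf x,\mathbf x'\big].$$
If $\mathbf x'$ is at Hamming distance $j$ from $\mathbf x$, then $\mathbb EQ(\mathbf y-\mathbf{Au}')\le(j+\nu^2)^{-m/2}$. This follows from Gaussian convolution in G and from (F) in L. Hence
$$J\le\big(2K/(j+\nu^2)\big)^{m/2}e^{\Lambda m}. \tag{6}$$
Let $N_{ab}$ count the positions where $(\mathbf x,\mathbf x')$ equals $(a,b)$. Call $\mathbf x'$ *typical* if all four counts are within $2\zeta N$ of their unconditional means. There are three cases.

1. *$j\le\zeta N$.* These $\mathbf x'$ have total probability at most $2^{-N(h-h_2(\zeta)-\mathcal O(\zeta))}$, while $J\le2^{B+\mathcal O(m)}$. Since $B\le(1-\eta/2)hN$, they contribute $o(1)$ to $\mathbb EJ$ for small $\zeta$.

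2. *$j>\zeta N$ and $\mathbf x'$ is atypical.* The probability is $e^{-\Omega(K)}$ by Hoeffding's inequality, and $J\le e^{\mathcal O(m)}$ by (6). The contribution is again $o(1)$.

3. *$\mathbf x'$ is typical.* Use $\psi\ge\varphi_V^{\otimes m}$ and factor over rows, conditioning on $\mathbf P,\mathbf S$ in L. In G, each factor is $\int\Pi(t,t)/\varphi_V(t)\,dt$, where $\Pi$ is a centered bivariate normal density with covariance $V(\mathbf I+\mathcal O(\zeta))$. This integral is $1+\mathcal O(\zeta)$. In L, apply (F) to the row's sums over the four groups of positions. The factor is at most $1+o(1)$ times a Riemann sum of mesh $\nu$ for
$$\iiint\frac{\varphi_{N_{11}}(a)\,\varphi_{N_{00}}(b)\,\varphi_{N_{10}}(t)\,\varphi_{N_{01}}(t)}{\varphi_V\big((1-p)(a+t)-p(b+t)\big)}\,da\,db\,dt .$$
This is the preceding integral at zero noise. Its integrand is proportional to a Gaussian density whose covariance eigenvalues are $\Theta(K)$, so the Riemann sum has relative error $o(1)$. In both ensembles, $J\le e^{\mathcal O(\zeta)m}$.

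Jensen's inequality now gives $\mathbb E\ln(f/\psi)\le\mathcal O(\zeta)m+o(1)$. Combine this with (5), and let $\zeta\to0$ and $\Lambda\to\infty$. ∎

Next, isolate user $k$, whose column is $\mathbf a_k$. Under $\mathbb E_0$, let $b$ be uniform on $\{\pm1\}$ and let the other votes be i.i.d. $\mathrm{Ber}(p)$. Define
$$\tilde{\mathbf y}=\tfrac b2\mathbf a_k+\sum_{j\ne k}(x_j-p)\mathbf a_j+\nu\mathbf z,\qquad Z=\mathbb E_0[b\mid\mathbf A,\tilde{\mathbf y}]. \tag{7}$$
Giving $b$ mean $\mu'$ multiplies the law of $(\mathbf A,\tilde{\mathbf y})$ by $1+\mu'Z$.

**Lemma 2.** *(Information about one vote) Under the hypothesis of Lemma 1, $\mathbb E_0Z^2=(1+o(1))\frac m{vK}$ and $\mathbb E_0Z^4=o(m/K)$.*

*Proof:* By the chain rule and exchangeability, $I_N-I_{N-1}$ is the information about one vote among $N$. It is non-increasing in $N$ by data processing. Thus $I_K-I_{K-1}\le(I_K-I_N)/(K-N)$. Take $N=\lceil(1-\zeta)K\rceil$, apply Lemma 1, and let $\zeta\to0$ to obtain
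$$I_K-I_{K-1}\le(1+o(1))\frac m{2K}.$$
Negating column $k$ shows that $Z$ is symmetric. The even part of $(1+z)\ln(1+z)$ is $\sum_{j\ge1}z^{2j}/(2j(2j-1))$. Therefore
$$I_K-I_{K-1}=\sum_{j\ge1}\frac{(1-\mu^{2j})\,\mathbb E_0Z^{2j}}{2j(2j-1)}\ge v\Big(\frac{\mathbb E_0Z^2}2+\frac{\mathbb E_0Z^4}{12}\Big).$$
The matched filter $Y=\mathbf a_k^T\tilde{\mathbf y}$ satisfies $\mathbb E_0[ZY]=\mathbb E_0[bY]=(1+o(1))m/2$ and $\mathbb E_0Y^2=(1+o(1))mvK/4$. By Cauchy–Schwarz, $\mathbb E_0Z^2\ge(1-o(1))m/(vK)$. Together, these bounds give both claims. ∎

*Proof of Theorem 1(a):* Each other user's vote is a mixture of a $\mathrm{Ber}(p)$ variable and its complement. Reveal all mixture choices, which can only increase the divergence. Complementing a vote amounts to negating its column and applying a known shift. Each coordinate $i$ then has the form (7), with a matrix $\mathbf A_i$ from the same ensemble. The coordinates are independent given the channels and the mixture choices.

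Let $\mu_i,\mu_i'\in[-\mu,\mu]$ be the means of user $k$'s sign under its two gradients, and put $t_i=\mu_i-\mu_i'$. The map $g\mapsto2\Phi(g/\sigma)-1$ is $\gamma$-Lipschitz, so $\|\mathbf t\|\le2\gamma C$. With $c_\alpha=\alpha(\alpha-1)/2$, Taylor's theorem gives, uniformly for $|z|\le1$,
$$(1+\mu_iz)^\alpha(1+\mu_i'z)^{1-\alpha}=1+(\mu_i'+\alpha t_i)z+c_\alpha t_i^2\big(z^2+\mathcal O(|z|^3)\big). \tag{8}$$
Note that $\mathbb E_0[Z\mid\mathbf A]=0$. Let $F(\mathbf A)=\mathbb E_0[Z^2+c'|Z|^3\mid\mathbf A]$, where $c'$ bounds the implied constant in (8). Then
$$e^{(\alpha-1)D_\alpha}\le\mathbb E\exp\Big(c_\alpha\sum_it_i^2F(\mathbf A_i)\Big)\le\mathbb E\exp\big(c_\alpha\|\mathbf t\|^2F(\mathbf A)\big).$$
The last step uses convexity, so it permits shared channels.

The function $F$ is bounded. Lemma 2, with the Cauchy–Schwarz and Jensen inequalities, gives $\mathbb EF=(1+o(1))m/(vK)$ and $\mathbb EF^2=o(m/K)$. Hence, in both ensembles,
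$$D_\alpha\le(1+o(1))\frac{\alpha\|\mathbf t\|^2m}{2vK}\le(1+o(1))\alpha\rho. \tag{9}$$
For the lower bound, take
$$\mathbf g_j=-C\mathbf e_1\quad(j\ne k),\qquad\mathbf g_k=\pm C\mathbf e_1. \tag{10}$$
Only coordinate 1 contributes. It is exactly (7), with $t_1=2\mu$. Taking expectations in (8) proves the claim. ∎

*Proof of Theorem 1(b):* Suppose $\mathbf x$ lies in a known set $\mathcal X$ with $B\ge\log|\mathcal X|+\eta'K$ for a constant $\eta'>0$. Decode by minimizing $\|\mathbf y-\mathbf{Ax}'\|$ over $\mathcal X$. A competitor at distance $j$ wins with probability at most
$$\mathbb E\,e^{-\|\mathbf A(\mathbf x-\mathbf x')\|^2/8\nu^2}=\big(1+j/(4\nu^2)\big)^{-m/2}.$$
Choose $\zeta<1/2$ with $h_2(\zeta)\le\eta'/4$.

- For $j\ge\zeta K$, there are at most $|\mathcal X|$ competitors, each with bound $2^{-B+\mathcal O(m)}$.
- For $4\sqrt K\le j<\zeta K$, there are at most $2^{\eta'K/4}$, each with bound $2^{-B/2}$.
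- For $1\le j<4\sqrt K$, there are $2^{\mathcal O(\sqrt K\log K)}$, each with bound $2^{-\Omega(B/\log K)}$.

The last two bounds use $\nu\le1$. The total error probability is $2^{-\Omega(K/\log K)}$.

Under (10), let $\mathcal X$ consist of the vectors of weight at most $(p+\zeta')K$, with $\zeta'$ small. User $k$'s first vote is then recovered with probability $1-o(1)$, and data processing gives the first claim. For the second, take $\mathcal X=\{0,1\}^K$ and a union bound over the $dT$ transmissions. ∎

### B. Computational privacy analysis

Let $\chi$ have mass proportional to $e^{-t^2/2n}$ on the integers in $[-n,n]$.

**Assumption 1.** *(LWE with subexponential modulus) For every $\beta<1$ and every power of two $q=q(n)\in[n,2^{n^\beta}]$, the pair $(\mathbf P,\mathbf{Ps}+\mathbf e\bmod q)$ is indistinguishable from uniform. Here $\mathbf P$ is uniform with $n$ columns and polynomially many rows, and $\mathbf s,\mathbf e$ have i.i.d. entries from $\chi$.*

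This standard assumption follows from the worst-case quantum hardness of approximating shortest independent lattice vectors within a factor $q\cdot\mathrm{poly}(n)$ [20]–[22].

**Theorem 2.** *(Amplification against efficient servers) Suppose Assumption 1 holds, and*
$$\tfrac m2\log K\le(1-\eta)hK,\qquad B\le K^{2-\eta}.$$
*Then $T$ rounds of FSK-MV are computationally $(\alpha,(1+o(1))\alpha\rho T)$-RDP.*

**Remark 2.** The first condition is the hypothesis of Theorem 1(a) at 0 dB. With one antenna, statistical amplification ends at $\mathrm{SNR}=2^{(h/2+o(1))K}$, while computational amplification lasts until $2^{K^{2-\eta}}$ for every $\eta>0$. The gap also occurs at polynomial SNR. For example, if $\frac m2\log K=0.9hK$, then $\mathrm{SNR}=K^{0.2}$ already defeats statistical amplification, and Theorem 2 still applies.

In the proof we use
$$n=\lfloor K/\log^4K\rfloor,\qquad\log q=\lceil(1+B/K)\log^2K\rceil\le n^{1-\eta/2}.$$
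In particular, a quasi-polynomial modulus suffices when $B=\mathcal O(K)$. Call $\mathbf W=\mathbf{PS}+\mathbf E\bmod q$, with $K$ columns and $\mathbf S,\mathbf E$ drawn from $\chi$, an *LWE matrix*. Its entries are taken in $\{0,\dots,q-1\}$. By a hybrid argument over columns, it is indistinguishable from a uniform matrix.

For small $m$, we show that an efficient server cannot detect additional noise that is strong enough to restore statistical privacy. We need one elementary lemma.

**Lemma 3.** *(Hidden unit shift) Let $\mathbf x\in\{0,1\}^K$ have min-entropy at least $H$, and let $\Gamma(\mathbf x)$ take at most $2^\ell$ values. Let $\mathbf r$ be independent and uniform on $\{0,\dots,R-1\}^K$. Then $(\Gamma,\mathbf r,\mathbf r^T\mathbf x)$ and $(\Gamma,\mathbf r,\mathbf r^T\mathbf x+1)$ have total variation distance at most*
$$\sqrt{K^2R\,2^{\ell-H}+K/R}.$$

*Proof:* First let $\Gamma$ be constant, and let $f_{\mathbf r}$ be the law of $\mathbf r^T\mathbf x$ given $\mathbf r$. Two independent copies of $\mathbf x$ differ in at most one position with probability at most $(K+1)2^{-H}$. Hence
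$$\mathbb E_{\mathbf r}|\hat f_{\mathbf r}(t)|^2\le(K+1)2^{-H}+\Big|\frac{1-e^{\mathrm iRt}}{R(1-e^{\mathrm it})}\Big|^2 .$$
Multiply by $|1-e^{\mathrm it}|^2$ and apply Parseval's identity:
$$\mathbb E\|f_{\mathbf r}-f_{\mathbf r}(\cdot-1)\|_2^2\le2(K+1)2^{-H}+2/R^2.$$
The difference is supported on at most $KR$ points, so Cauchy–Schwarz gives the claim for $\ell=0$. In general, conditioning on a value of $\Gamma$ that has probability $w$ replaces $2^{-H}$ by $2^{-H}/w$. Average over the values and use the concavity of the square root. ∎

**Lemma 4.** *(Undetectable noise) Suppose Assumption 1 holds, $m\le K/\log^2K$ and $B\le K^{2-\eta}$. Let $\mathbf x\in\{0,1\}^K$ be efficiently samplable with min-entropy at least $\kappa K$, for a constant $\kappa>0$. Put $\lambda=\lfloor\frac\kappa4\log^2K\rfloor$ and $\tau=2^{-3\lambda}$. Then $(\mathbf A,\mathbf{Ax}+\nu\mathbf z)$ and $(\mathbf A,\mathbf{Ax}+\sqrt{\nu^2+\tau^2}\,\mathbf z)$ are indistinguishable.*

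*Proof:* Note that $2^{-\lambda}$ is negligible. Let $L\ge1$ be the least integer with $q^{-L}\le\nu$. Then
$$mL\le m+B/\log q\le2K/\log^2K.$$
Given $\mathbf W\in\{0,\dots,q-1\}^{mL\times K}$, split it into $m\times K$ blocks $\mathbf W_1,\dots,\mathbf W_L$ and use them as digits:
$$\hat{\mathbf A}=2^{-\lambda}\Big(\lfloor2^\lambda\mathbf G\rfloor+\sum_{l=1}^Lq^{-l}\mathbf W_l\Big),\qquad\mathbf A=\hat{\mathbf A}+2^{-\lambda}q^{-L}\mathbf U .$$
Here $\mathbf G$ is standard Gaussian, and $\mathbf U$ has i.i.d. uniform entries in $[0,1)$. Independently draw $\mathbf x$, $\mathbf z$, $\mathbf c\sim\mathcal N(0,\tau^2\mathbf I_m)$, and $\mathbf r$ as in Lemma 3 with $R=2^{2\lambda}$. For $s\in\{0,1\}$, define the efficient experiment
$$\mathcal E_s(\mathbf W)=\big(\mathbf A+\mathbf{cr}^T,\ \ \mathbf{Ax}+\nu\mathbf z+\mathbf c\,(\mathbf r^T\mathbf x+s)\big).$$

*Uniform $\mathbf W$.* The entries of $\mathbf A$ are independent. Their density is $\varphi_1$ averaged over cells of width $2^{-\lambda}$. Put $\mathbf A'=\mathbf A+\mathbf{cr}^T$. Given $(\mathbf c,\mathbf r)$, the law of $\mathbf A'$ is within total variation distance $mK2^{-\lambda}+\|\mathbf c\|\|\mathbf r\|$ of the standard Gaussian law. Moreover, $\mathbb E\|\mathbf c\|\|\mathbf r\|\le K2^{-\lambda}$. Since
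$$\mathcal E_s=(\mathbf A',\ \mathbf A'\mathbf x+\nu\mathbf z+s\mathbf c),$$
the outputs $\mathcal E_0$ and $\mathcal E_1$ are negligibly close to the two distributions in the lemma.

*LWE matrix $\mathbf W$.* We have $\|(\mathbf A-\hat{\mathbf A})\mathbf x\|\le K^22^{-\lambda}\nu$. Because of the noise $\nu\mathbf z$, replacing $\mathbf{Ax}$ by $\hat{\mathbf A}\mathbf x$ changes the output law negligibly.

The integer vector $\mathbf{Wx}$ is determined by $\mathbf{Sx}$, $\mathbf{Ex}$ and the carries $\lfloor\mathbf{Wx}/q\rfloor$. These are $n+2mL$ integers of magnitude at most $K^2$, however large $q$ is. Except with negligible probability, all entries of $\mathbf G$ have magnitude at most $K$. Each entry of $\lfloor2^\lambda\mathbf G\rfloor\mathbf x$ then takes at most $K^32^\lambda$ values. With the matrices fixed, $\hat{\mathbf A}\mathbf x$ therefore takes at most $2^\ell$ values, where
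$$\ell=m\lambda+\mathcal O\big((n+mL)\log K\big)\le\kappa K/4+o(K).$$
The output is a randomized function of $(\hat{\mathbf A}\mathbf x,\mathbf r,\mathbf r^T\mathbf x+s)$, and this function does not depend on $s$. By Lemma 3, $\mathcal E_0$ and $\mathcal E_1$ are negligibly close.

We now have the chain
$$\mathcal E_0(\text{uniform})\approx\mathcal E_0(\text{LWE})\approx\mathcal E_1(\text{LWE})\approx\mathcal E_1(\text{uniform}),$$
in which the outer steps use Assumption 1. ∎

*Proof of Theorem 2:*

*Case 1: $m\le K/\log^2K$.* Given the gradients, each vote vector has min-entropy at least $\kappa K$, where $\kappa=-\log(1-p)\le h$. Define the ideal mechanism as the same training procedure with noise variance $\nu^2+\tau^2$.

Change the noise level in one of the $dT$ transmissions at a time. For each change, fix the earlier rounds and the current gradients. Given that transmission's pair $(\mathbf A,\mathbf y)$, the rest of the view can be sampled efficiently, including the coordinates that share $\mathbf A$. By Lemma 4, the real and ideal views are indistinguishable.

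Each ideal round is a post-processing of (1) with noise level $\tau$. At that level, the value of $B$ is
$$\tfrac m2\log K+3m\lambda\le(\tfrac34+o(1))hK.$$
Theorem 1(a) and composition complete this case.

*Case 2: $m>K/\log^2K$.* Now $n\log K=o(m)$. Also $\log(1/\nu)\le B/m$, so $q\ge2^{\log^2K}/\nu$.

For each fading block, take $\mathbf W\in\{0,\dots,q-1\}^{m\times K}$ and a uniform $\mathbf U$ as above. Draw $A_{lj}$ from the discrete Gaussian on $\omega(\mathbb Z+(W_{lj}+U_{lj})/q)$. If $\mathbf W$ is uniform, the cosets are uniform, and (3) shows that $\mathbf A$ is negligibly close to a standard Gaussian matrix. The real view is thus indistinguishable from the view generated with an independent LWE matrix in every block.

For an LWE matrix, put $\boldsymbol\Delta=\omega(\mathbf E+\mathbf U)/q$. Its entries have magnitude at most $K\nu2^{-\log^2K}$. Each entry of $\mathbf A^\circ=\mathbf A-\boldsymbol\Delta$ lies in $\omega(\mathbb Z+(\mathbf{PS})_{lj}/q)$ and has mass proportional to $\varphi_1(\cdot+\Delta_{lj})$. Up to negligible total variation, we may therefore draw $\mathbf A^\circ$ from ensemble L, independently of $\boldsymbol\Delta$. Since $\|\boldsymbol\Delta\mathbf x\|/\nu$ is negligible, we may also replace every observation by $\mathbf A^\circ\mathbf x+\nu\mathbf z$.

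This defines the ideal mechanism. Each of its rounds is a post-processing of a round in ensemble L, for which
$$\tfrac m2\log(K/\omega^2)=\tfrac m2\log K+o(K)\le(1-\eta/2)hK.$$
Inequality (9) and composition finish the proof. ∎

**Corollary 1.** *(Whole-run guarantee) Under the hypotheses of Theorem 2, let $T\rho\to\rho_0\in(0,\infty)$ and fix $\delta\in(0,1)$. For every polynomial-size test $\mathcal T$ and all neighboring datasets,*
$$\Pr[\mathcal T(\mathrm{view})=1]\le e^\epsilon\Pr[\mathcal T(\mathrm{view}')=1]+\delta+\mathrm{negl}(K),$$
*where $\epsilon=\rho_0+2\sqrt{\rho_0\ln(1/\delta)}+o(1)$.*

*Proof:* An $(\alpha,\epsilon')$-RDP mechanism is $(\epsilon'+\frac{\ln(1/\delta)}{\alpha-1},\delta)$-differentially private [18]. Apply this to the ideal mechanism with $\alpha=1+\sqrt{\ln(1/\delta)/\rho_0}$. ∎

Thus $\Theta(K/M)$ rounds cost a constant privacy budget against efficient servers, even when an unbounded server could read every vote.

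**Remark 3.** A matched filter nearly attains this bound. Suppose (10) holds in every round, and sum the statistic $Y$ from the proof of Lemma 2 over the rounds. The terms are independent, with mean $\pm\mu m/2$, variance $(1+o(1))mvK/4$ and fourth moment $\mathcal O(m^2K^2)$. By Lyapunov's theorem, the normalized sums converge to unit-variance Gaussians whose means have squared separation $2\rho_0(\mu/\gamma C)^2$. Hence $\rho_0$ cannot be reduced by more than the factor in Theorem 1(a).

### C. A matching efficient attack

The following adapts the Lagarias–Odlyzko attack [7], [8], in the form given by Bennett [24]. We include it to show that the exponent 2 in Theorem 2 is optimal.

**Proposition 1.** *(Lattice decoding) If $B\ge(\frac12+\eta)K^2$, a polynomial-time PS recovers all votes with probability $1-o(1)$.*

*Proof:* Round $\mathbf A/\nu$ and $\mathbf y/\nu$ entrywise to within $1/K$, obtaining $\bar{\mathbf A}$ and $\bar{\mathbf y}$. Consider the rank-$K$ lattice $\{(\mathbf w,\bar{\mathbf A}\mathbf w):\mathbf w\in\mathbb Z^K\}$ and the target $(\mathbf 0,\bar{\mathbf y})$. The point indexed by $\mathbf x$ is within distance $K$ of the target, except with probability $e^{-\Omega(K)}$.

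Babai's algorithm [23] finds, in polynomial time, a lattice point within $2^{K/2}$ times the least distance to the target. If its index differs from $\mathbf x$ by $\mathbf w\ne\mathbf 0$, then $\|\mathbf w\|\le R$ and $\|\mathbf{Aw}\|\le2\nu R$, where $R=2^{K/2+1}K$. For a fixed nonzero integer $\mathbf w$, the latter event has probability at most $(2\nu R)^m$. A union bound gives
$$(3R)^K(2\nu R)^m=2^{(1/2+o(1))K^2-B}.$$
Summing over the $dT$ transmissions proves the claim. ∎

## IV. Numerical Results

Table I evaluates the leading-order thresholds for $m=4M$ and $C/\sigma\to0$, where $h\to1$. The entries are values of the formulas, and no simulation is involved. The first condition of Theorem 2 asks for the third column to be below 1.

TABLE I. Leading-order SNR thresholds.

| $K$ | $M$ | $2M\log K/K$ | SNR at $B=K$ | SNR at $B=K^2/2$ |
|---|---|---|---|---|
| 20 | 1 | 0.43 | 17 dB | 288 dB |
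| 50 | 1 | 0.23 | 58 dB | 1,864 dB |
| 500 | 16 | 0.57 | 20 dB | 11,732 dB |
| 1000 | 32 | 0.64 | 17 dB | 23,488 dB |

The statistical threshold can fall at ordinary operating SNRs, whereas the threshold of Proposition 1 is physically unreachable. Theorem 2 is asymptotic, however, and does not certify a security level at these sizes. For $K=20$, exhaustive search is easy.

## V. Conclusion & Future Work

The Bussgang prediction for the privacy of FSK-MV holds against all servers up to $B=hK$ and fails beyond that point. Under LWE, it continues to hold against efficient servers up to $B=K^{2-\eta}$, and lattice reduction breaks it at order $K^2$.

Our guarantees concern fixed Rényi orders and fading that is independent across rounds. Finite-$K$ security estimates remain to be developed. The main open case is an antenna count between $hK/(2\log K)$ and $o(K)$. There, statistical amplification fails even at 0 dB, and we do not know whether an efficient server can exploit the failure.
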